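\documentclass{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\VR}{\operatorname{VR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Expectation of Betti numbers beyond the convexity radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the scales at which the expected Betti numbers of the Čech complex of $n$ random points on the round sphere $S^m$, $m\geq 2$, converge. They are known to converge up to the convexity radius $\pi/2$. We show that at every scale between $\pi/2$ and $\pi$, a Betti number of fixed degree grows at least like $n^{(m+1)/2}$. The Vietoris-Rips complex has the same growth on an interval of scales. Divergence on an interval also occurs, for both complexes, for an open set of metrics on every closed manifold of dimension at least two.
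\end{abstract}

\maketitle

\section{Introduction}
A Betti curve records a Betti number of the Čech or Vietoris-Rips complex of a point cloud as a function of the scale $t$. If the point cloud is a random sample $\X_n$ from a manifold $M$, we would like the curve to settle down as $n$ grows, so that it describes the manifold and not the sample size. Paik and van Koert \cite{PvK} proved that this happens for $t$ below some $\epsilon_0$, where the expected Betti numbers converge to those of $M$. Their $\epsilon_0$ is the convexity radius for the Čech complex, and comes from Latschev's theorem \cite{Lat} for the Vietoris-Rips complex. They point out that $\epsilon_0$ may be very small and cannot be read off from the sample. In practice, Betti curves are therefore also evaluated above $\epsilon_0$, and we should know what they converge to there.

The natural candidate is the Betti curve of the complex built on all of $M$. By the stability theorem, the persistence diagrams of the samples converge to those of this complex \cite{CSO}. On the circle, the Betti numbers follow suit. Outside a countable set of scales, the complex of a large random sample is an odd-dimensional sphere with high probability \cite{AA,Lim}, and only near the exceptional scales do large bouquets appear \cite{Lim,Park}. For a real-analytic metric in any dimension, Mémoli and Wang recently showed that the Vietoris-Rips barcode of $M$ is finite in each positive degree \cite[Corollary 3.23]{MW}. All this suggests that expected Betti curves converge outside a small set of scales.

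In this paper, we show that this is false in every dimension $m\geq 2$. For the Čech complex of the round sphere, convergence fails at every scale between the convexity radius and the diameter. Throughout, the sample is drawn from a continuous positive density, and homology is taken over a fixed field.

\begin{theorem}\label{thm:cech}
Let $\X_n$ consist of $n$ independent, identically distributed points on the unit sphere $S^m$, where $m\geq 2$.
\begin{itemize}
\item If $0<t\leq\pi/2$, then $\E[\beta_k(\check C(\X_n,t))]$ converges to $\beta_k(S^m)$ for every $k$.
\item If $\pi/2<t<\pi$, then there are a degree $k$ and a constant $c>0$, both independent of $n$, such that
$$
\beta_k(\check C(\X_n,t))\geq c\,n^{(m+1)/2}
$$
with probability tending to $1$. In particular, $\E[\beta_k(\check C(\X_n,t))]\to\infty$.
\end{itemize}
\end{theorem}

The first item is the result of \cite{PvK}, whose argument also applies at $t=\pi/2$ because open hemispheres form a good cover. The second item is new. For the Vietoris-Rips complex we have the following.

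\begin{theorem}\label{thm:rips}
For every $m\geq2$ there are a degree $k$ and an open interval $I$ such that for each $t\in I$ there is $c>0$ for which random samples of $S^m$ satisfy
$$
\beta_k(\VR(\X_n,t))\geq c\,n^{(m+1)/2}
$$
with probability tending to $1$. On $S^2$ we can take $k=15$ and an interval with right endpoint $2.378\ldots$
\end{theorem}

The symmetry of the sphere is not the cause of the divergence, and neither is its topology.

\begin{theorem}\label{thm:open}
Every closed connected manifold of dimension $m\geq2$ carries a non-empty $C^2$-open set of Riemannian metrics with the following property. Put $e=\binom{m+2}{2}$ and $\alpha=(m+2)(m-1)/(2m)$. Each of these metrics has an open interval of scales $t$ on which
$$
\liminf_{n\to\infty} n^{-\alpha}\,\E[\beta_{e-1}(\VR(\X_n,t))]>0,
\qquad
\liminf_{n\to\infty} n^{-2\alpha}\,\E[\beta_{2e-2}(\check C(\X_n,t))]>0 .
$$
\end{theorem}

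There is no conflict with the stability theorem. The classes that we construct live for a time of order $n^{-1/m}$, so the bottleneck distance does not see them. However, their lifetimes are spread over whole intervals of scales, and a Betti number counts them all.

These classes come from finite configurations, which we call frames, in which no single point can move without increasing one of the largest distances. The configuration as a whole can nevertheless shrink. A frame that can shrink need not change the homology of the complex of $M$, but it leaves a class behind wherever the sample resembles it closely enough. The main geometric task is to build such a frame on $S^m$ at every scale in $(\pi/2,\pi)$.

The closest earlier result is due to Adamaszek, Adams and Reddy \cite{AAR}. On an interval of scales, they found arbitrarily dense subsets of an ellipse, with the Euclidean distance, whose Vietoris-Rips complexes differ from that of the ellipse. Adams, Jauhari and Mallick \cite{AJM} bounded the connectivity of the Čech complex of the whole sphere beyond $\pi/2$, and bounded from below the homological dimension for finite subsets. We also use three ideas from the literature. Configurations in which each point is held by its farthest neighbors were studied by Katz \cite{Katz}. Detecting homology by retracting onto a small sphere is familiar from random clique complexes \cite{Kahle}. Stacking copies of a configuration on parallels goes back to Lovász \cite{Lov}, and is used in \cite{MW} to produce critical values of the diameter.

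We do not prove matching upper bounds, and we do not claim that the exponents are optimal. We also do not know whether Theorem~\ref{thm:rips} holds at all scales close to $\pi$.

\section{Preliminaries}

\subsection{Simplicial complexes and notation}
Let $M$ be a closed connected Riemannian manifold of dimension $m\geq2$, with distance $d$ and a probability measure $\mu$ that has a continuous positive density. Let $X\subset M$ be finite. A subset of $X$ is a simplex of the {\bf Čech complex} $\check C(X,t)$ if some point of $M$ has distance less than $t$ from all its elements. It is a simplex of the {\bf Vietoris-Rips complex} $\VR(X,t)$ if its diameter is at most $t$. For $Z\subset M$ we write
$$
N_t(Z):=\{x\in M~|~d(x,z)\leq t\text{ for all }z\in Z\}.
$$

\subsection{Frames}
Fix a scale $t_0>0$ and finite sets $Y,Z\subset M$ with $Y\subset N_{t_0}(Z)$. A pair $(y,z)\in Y\times Z$ with $d(y,z)=t_0$ is a {\bf contact}. If $z$ is not in the cut locus of $y$, then $u_{yz}\in T_yM$ denotes the unit vector pointing along the minimal geodesic to $z$. We say that $Z$ {\bf holds} $Y$ if no contact is a pair of cut points and, for each $y\in Y$, the origin is an interior point of the convex hull of the vectors $u_{yz}$ belonging to its contacts.

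\begin{definition}
A {\bf Čech frame} at scale $t_0$ is a pair $(R,B)$ of non-empty finite sets that hold each other, such that
\begin{itemize}
\item $N_{t_0}(R)=B$ and $N_{t_0}(B)=R$;
\item there is an injection $\iota:R\to B$ such that each $(r,\iota(r))$ is a contact.
\end{itemize}
A {\bf Rips frame} at scale $t_0$ is a non-empty finite set $Y$ that holds itself, together with open sets $W_a^\pm$ and points $q_a^\pm\in W_a^\pm$ for $1\leq a\leq J$, where $J\geq0$, such that
\begin{itemize}
\item $N_{t_0}(Y)\subset Y\cup\bigcup_a(W_a^+\cup W_a^-)$, and $d(W_a^+,W_a^-)>t_0$ for all $a$;
\item each $q_a^\pm$ has distance less than $t_0$ from all points of $Y$ and from all $q_b^+,q_b^-$ with $b\neq a$.
\end{itemize}
The {\bf sites} of the frame are the points of $R$, respectively $Y$.
\end{definition}

A {\bf copy} of a frame at scale $\tau$ is a family of points of $M$, labelled by $R\sqcup B$, respectively $Y$, in which all contact pairs have distance exactly $\tau$. We mark the points of a copy with primes. The copy is {\bf $\eta$-close} if each point is within $\eta$ of its label. Two copies are {\bf $\epsilon$-separated} if some pair of corresponding sites has distance more than $\epsilon$. We write $S$ for $\check C$ or $\VR$, according to the type of the frame.

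\subsection{Ingredients from Riemannian geometry}
We fix normal coordinates at each point of a frame, and add vectors in these coordinates. The distance function is smooth near a contact $(y,z)$, so the first variation formula gives
\begin{equation}\label{eq:first}
d(y'+v,z'+w)=d(y',z')-\ip{u_{yz}}{v}-\ip{u_{zy}}{w}+o(1)(|v|+|w|)
\end{equation}
as $(y',z',v,w)\to(y,z,0,0)$.

\begin{lemma}\label{lem:confine}
Suppose that $Z$ holds $Y$ and that $N_{t_0}(Z)\subset Y\cup W$, where $W$ is open, possibly empty. There are $A\geq1$ and $\eta>0$ with the following property. Let $|t-t_0|<\eta$ and $0<s<\eta$. Let $Y',Z'$ be obtained by moving each point less than $\eta$, in such a way that all contact pairs have distance at least $t-s$. Then every point of $N_{t+s}(Z')\setminus W$ has distance less than $As$ from $Y'$.
\end{lemma}

\begin{proof}
There is $a>0$ such that for all $y\in Y$ and $v\in T_yM$, some contact $(y,z)$ has $\ip{u_{yz}}{v}\leq-a|v|$. Choose balls around the points of $Y$ so small that the term $o(1)$ in \eqref{eq:first} is at most $a/2$ on them when $\eta$ is small. By compactness, $N_{t+s}(Z')\setminus W$ lies in these balls for small $\eta$. If $y'+v$ is a point of this set, then $t+s\geq t-s+a|v|/2$. Hence $|v|\leq 4s/a$.
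\end{proof}

\begin{lemma}\label{lem:isolated}
Let $M=S^m$ and $\pi/2<t_0<\pi$. If each point of $Y$ is an isolated point of $N_{t_0}(Z)$, then $Z$ holds $Y$, and $Z$ spans $\R^{m+1}$.
\end{lemma}

\begin{proof}
If the condition on the convex hull fails at $y$, then there is a unit vector $v\perp y$ with $\ip vz\geq0$ for all contacts $(y,z)$. Since $\cos t_0<0$, the point $y\cos s+v\sin s$ lies in $N_{t_0}(Z)$ for all small $s>0$, which is a contradiction. The points in contact with $y$ therefore affinely span the hyperplane $\ip{\cdot}{y}=\cos t_0$, so they span $\R^{m+1}$.
\end{proof}

\section{Homology classes from frames}
We first show that a sample which resembles a copy of a frame carries a localized cycle and cocycle.

\begin{lemma}\label{lem:local}
For every frame $F$ at scale $t_0$ there are integers $k,\ell$ and constants $C,\kappa,\eta>0$, where $\eta$ can be taken arbitrarily small, such that the following holds. Let $|t-t_0|<\eta$ and $0<\epsilon<\eta$, and let $F'$ be an $\eta$-close copy at scale $t-\epsilon$. Let $H$ be the union of the balls of radius $C\epsilon$ around its sites. Then $H$ contains disjoint balls $Q_1,\ldots,Q_\ell$ of radius $\kappa\epsilon$ with this property. If $X$ is finite and $\eta$-dense, and $X\cap H$ consists of one point from each $Q_i$, then $S(X,t)$ has a $k$-cycle $\mathfrak z$ and a $k$-cocycle $\zeta$ such that
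\begin{enumerate}
\item $\zeta(\mathfrak z)=1$;
\item every simplex on which $\zeta$ is non-zero has a vertex in each of the balls that form $H$;
\item every vertex of $\mathfrak z$ lies in $H$ or has distance more than $(C+1)\eta$ from the sites of $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
We will construct a simplicial retraction $f$ of $S(X,t)$ onto a subcomplex that is a $k$-sphere. This sphere will have a simplex $\sigma$ with a vertex in each ball of $H$, such that $f^{-1}(x)=\{x\}$ for all $x\in\sigma$. We then let $\mathfrak z$ be the fundamental cycle of the sphere, and $\zeta$ the pullback of the cochain dual to a facet containing $\sigma$. This gives (1) and (2), and (3) will be clear from the construction.

Let $A$ be a constant as in Lemma~\ref{lem:confine}, valid in both directions for a Čech frame, and put $C=3A^2$. Choose $\gamma\in(0,1]$ such that two distinct contact directions at the same point have inner product at most $1-\gamma$. We will choose $\nu\in(0,\gamma/4]$ depending only on $F$, and after that we take $\kappa$ and $\eta$ small. In particular, the errors below, which come from \eqref{eq:first} and from the radius $\kappa\epsilon$, are at most $\nu\epsilon/2$. Pairs of points of $F$ that are not contacts impose no condition, since their distance stays below $t$ by a fixed margin.

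\medskip\noindent{\bf Čech frames.}
For each $b\in B$, choose a set $G_b$ of points in contact with $b$ such that the vectors $u_{br}$, $r\in G_b$, satisfy a linear relation with positive coefficients, while every proper subset of them is linearly independent. We can prescribe one element $r$ of $G_b$, because Carathéodory's theorem writes $-u_{br}$ as a positive combination of independent contact directions. We arrange in this way that $r\in G_{\iota(r)}$ for all $r\in R$. As $|G_b|\geq2$, we can also pick $r_b\in G_b$ with $\iota(r_b)\neq b$.

The balls $Q_i$ are centered at the points
$$
r'-(1+\nu)\epsilon\,u_{rb},\qquad b\in B,\ r\in G_b .
$$
Let $x_{rb}$ be the point of $X$ in such a ball, and let $G=X\cap H$ be the set of these points. By \eqref{eq:first} we have
\begin{align}
\big|\,d(x_{rb},b'+w)-t-\nu\epsilon+\ip{u_{br}}{w}\,\big|&\leq\nu\epsilon/2 &&\text{for }|w|\leq6A\epsilon,\label{eq:own}\\
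d(x_{rb},\tilde b')&\leq t-\gamma\epsilon/2 &&\text{for }\tilde b\in B\setminus\{b\}.\label{eq:other}
\end{align}

We claim that every proper subset of $G$ is a simplex. Suppose that we leave out $x_{r_0b}$. By linear independence, there is $w$ with $\ip{u_{br}}{w}=2\nu\epsilon$ for all $r\in G_b\setminus\{r_0\}$ and $|w|\leq C_0\nu\epsilon$, where $C_0$ depends only on $F$. We choose $\nu$ with $4C_0\nu<\gamma$. Then \eqref{eq:own} and \eqref{eq:other} show that $b'+w$ has distance less than $t$ from all remaining points of $G$.

Now put $\sigma=G\setminus\{x_{r_bb}~|~b\in B\}$. For each $r$, this set contains the point $x_{r\iota(r)}$, which is within $3\epsilon$ of $r'$. By Lemma~\ref{lem:confine}, the set $N_t(\sigma)\subset N_{t+3\epsilon}(R')$ is a union of sets $Z_b$, $b\in B$, where $Z_b$ lies within $3A\epsilon$ of $b'$. We say that a point {\bf excludes} $Z_b$ if it has distance more than $t$ from every point of $Z_b$.
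\begin{itemize}
\item The point $x_{r_bb}$ excludes $Z_b$. Indeed, let $b'+w\in Z_b$. The positive relation gives $r\in G_b$ with $\ip{u_{br}}{w}\leq0$, so $d(x_{rb},b'+w)>t$ by \eqref{eq:own}. Then $x_{rb}\notin\sigma$, so $r=r_b$.
\item Every $x\notin H$ excludes some $Z_b$. Indeed, $N_{t+3A\epsilon}(B')\subset H$ by Lemma~\ref{lem:confine}, so $d(x,b')>t+3A\epsilon$ for some $b$.
\end{itemize}
Define $f:X\to G$ to be the identity on $G$, and to send any other point $x$ to $x_{r_bb}$, where $Z_b$ is excluded by $x$. If $f(\tau)=G$, then $\tau$ contains $\sigma$ and, for each $b$, a point that excludes $Z_b$. Hence $N_t(\tau)=\emptyset$, and $\tau$ is not a simplex. Thus $f$ retracts $\check C(X,t)$ onto the boundary of the simplex on $G$, and $k=|G|-2$.

\medskip\noindent{\bf Rips frames.}
Take $\nu=\gamma/4$. The balls $Q_i$ are centered at the points $y'-\frac12(1+\nu)\epsilon\,u_{yz}$, one for each ordered contact $(y,z)$. Let $x_{yz}$ be the point of $X$ in such a ball. By \eqref{eq:first}, we have $d(x_{yz},x_{zy})\geq t+\nu\epsilon/2$, while any other two of these points have distance at most $t+(\nu-\gamma/2)\epsilon+\nu\epsilon/2<t$. Choose also points $x_a^\pm\in X$ within $\eta$ of $q_a^\pm$. Together, all these points span the boundary of a cross-polytope in $\VR(X,t)$, with opposite pairs $\{x_{yz},x_{zy}\}$ and $\{x_a^+,x_a^-\}$. Its dimension is $k=e+J-1$, where $e$ is the number of unordered contacts.

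Every component of the graph of contacts contains a cycle. Hence we can orient this graph so that each vertex has an outgoing edge. Put $\sigma=\{x_{yz}~|~y\to z\}$. By Lemma~\ref{lem:confine}, $N_t(\sigma)$ lies in the union of $H$ and the sets $W_a^\pm$. Let $f$ be the identity on the cross-polytope, and let $x$ be any other point of $X$. If $d(x,x_{yz})>t$ for some $x_{yz}\in\sigma$, put $f(x)=x_{zy}$. Otherwise $x$ lies in some $W_a^\pm$, and we put $f(x)=x_a^\pm$. Two points with opposite images have distance more than $t$, so $f$ is a simplicial retraction.
\end{proof}

Different copies give independent classes, and each copy appears in the sample with probability bounded away from zero.

\begin{proposition}\label{prop:growth}
Let $F$, $k$ and $\eta$ be as in Lemma~\ref{lem:local}, with $\eta$ small, and let $|t-t_0|<\eta$ and $D>0$. Suppose that for all small $\epsilon$ there are at least $c_0\epsilon^{-D}$ copies of $F$ at scale $t-\epsilon$ that are $\eta$-close and pairwise $\epsilon$-separated, where $c_0>0$. Then there is $c>0$ such that for large $n$
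$$
\E[\beta_k(S(\X_n,t))]\geq c\,n^{D/m}.
$$
Suppose in addition that the proportion of pairs of copies whose sets $H$ intersect tends to $0$ with $\epsilon$. Then, for some $c>0$, we have $\beta_k(S(\X_n,t))\geq c\,n^{D/m}$ with probability tending to $1$.
\end{proposition}

\begin{proof}
Put $\epsilon=n^{-1/m}$. By a packing bound, a fixed proportion of the copies is pairwise $2C\epsilon$-separated. Call these $F_1,\ldots,F_N$, with sets $H_1,\ldots,H_N$. Let $\mathcal A_i$ be the event that $\X_n\cap H_i$ consists of one point from each of the $\ell$ small balls belonging to $F_i$. Its probability is
\begin{equation}\label{eq:prob}
n(n-1)\cdots(n-\ell+1)\,\mu(Q_1)\cdots\mu(Q_\ell)\,(1-\mu(H_i))^{n-\ell}.
\end{equation}
All measures in this formula are of order $1/n$, so the probability is bounded below by a positive constant.

The sample is $\eta$-dense except on an event of exponentially small probability. If it is $\eta$-dense, then each event $\mathcal A_i$ that occurs gives a cycle $\mathfrak z_i$ and a cocycle $\zeta_i$ with $\zeta_i(\mathfrak z_i)=1$. For $i\neq j$, one of the balls of $H_i$ is disjoint from $H_j$. By (3) it contains no vertex of $\mathfrak z_j$, so $\zeta_i(\mathfrak z_j)=0$ by (2). Hence $\beta_k$ is at least the number of events $\mathcal A_i$ that occur, which proves the first claim.

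If $H_i\cap H_j=\emptyset$, then the probability of $\mathcal A_i\cap\mathcal A_j$ is given by the analogue of \eqref{eq:prob}, and it equals $(1+O(1/n))\,\mathbb P(\mathcal A_i)\mathbb P(\mathcal A_j)$. Under the additional assumption, the number of events that occur therefore has variance $o(N^2)$. The second claim follows from Chebyshev's inequality.
\end{proof}

\begin{corollary}\label{cor:sphere}
Let $F$ be a frame on $S^m$ at scale $t_0\in(\pi/2,\pi)$, and suppose that $F$ is a limit of copies at scales smaller than $t_0$. Then there are $k$ and $t_1<t_0$ such that for every $t\in(t_1,t_0]$ there is $c>0$ with
$$
\mathbb P\big(\beta_k(S(\X_n,t))\geq c\,n^{(m+1)/2}\big)\longrightarrow1 .
$$
\end{corollary}

\begin{proof}
The copies at scales in $(\pi/2,t_0)$ form a semialgebraic set with $F$ in its closure. By the curve selection lemma \cite[Theorem 2.5.5]{BCR}, there is a continuous path that starts at $F$ and lies in this set from then on. Hence there is an $\eta/2$-close copy at every scale in some interval $(t_1,t_0)$.

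Take such a copy at scale $t-\epsilon$. Its sites span $\R^{m+1}$, uniformly in $\epsilon$, by Lemma~\ref{lem:isolated}. We move it by the elements of a net, with spacing a large constant times $\epsilon$, in a small neighborhood of the identity in $SO(m+1)$. This gives a family as in Proposition~\ref{prop:growth} with $D=m(m+1)/2$. The rotations that take a given point into a given ball of radius $O(\epsilon)$ have Haar measure $O(\epsilon^m)$. The proportion of pairs whose sets $H$ intersect is therefore $O(\epsilon^m)$.
\end{proof}

\section{Proof of the theorem on Čech complexes}
It is convenient to replace $B$ by $-B$ and to work with the radius $\delta=\pi-t_0$.

\begin{definition}
Two non-empty finite sets $R,B\subset S^m$ form a {\bf tight pair} of radius $\delta\in(0,\pi/2)$ if
$$
B=\{x~|~d(x,R)\geq\delta\}\quad\text{and}\quad R=\{x~|~d(x,B)\geq\delta\}.
$$
Its contacts are the pairs $(r,b)$ at distance $\delta$. The pair is {\bf admissible} if there is an injection $R\to B$ along contacts, and if the pair is a limit of configurations in which all contact pairs have a common distance greater than $\delta$.
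\end{definition}

If $(R,B)$ is an admissible tight pair, then $(R,-B)$ is a Čech frame at scale $\pi-\delta$ by Lemma~\ref{lem:isolated}, and Corollary~\ref{cor:sphere} applies to it. Theorem~\ref{thm:cech} thus follows from the next proposition.

\begin{proposition}\label{prop:exist}
For every $m\geq2$ and every $\delta\in(0,\pi/2)$ there is an admissible tight pair of radius $\delta$ on $S^m$.
\end{proposition}

Most of our pairs consist of layers numbered $0,\ldots,L$. The layers $0$ and $L$ are single points, called poles, which are in contact with all points of the adjacent layer, and $R$ is the union of the even layers. For such a pair, the injection exists under the following condition.
\begin{itemize}
\item[$(*)$] There are at least two disjoint paths of contacts, each running once through the layers $1,\ldots,L-1$, that together contain all points of $R$ other than poles.
\end{itemize}
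To see this, extend the first path by the pole in layer $0$, and also by the other pole if $L$ is odd. On this path, send each point of $R$ to its successor. On the other paths, send each point of $R$ to its predecessor. If $L$ is even, send the pole in layer $L$ to the last point of the second path.

\subsection{Two families of polyhedra}\label{sec:poly}
Suppose that a polyhedron has the origin in its interior, its vertices $R$ on $S^2$, and all its faces at distance $c=\cos\delta$ from the origin. Let $B$ be the set of outer unit normals of the faces. By polarity, the inequalities $\ip xb\leq c$ define the convex hull of $R$, and the inequalities $\ip xr\leq c$ define the convex hull of $B$. Hence $(R,B)$ is a tight pair, and its contacts are the incidences between vertices and faces.

Let $x^2+y^2+z^2=1$ with $x,y,z>0$, and take the tetrahedron whose vertices are the points $(\pm x,\pm y,\pm z)$ with an even number of minus signs. All its faces have distance $(x^{-2}+y^{-2}+z^{-2})^{-1/2}$ from the origin. This gives a continuous family of tight pairs with all radii in $[\arccos\frac13,\frac\pi2)$.

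Next, take two equilateral triangles inscribed in the parallels at heights $\pm c$, the lower one rotated by $\pi/3+\tau$, where $0\leq\tau<\pi/3$. Their convex hull has six side faces, which are permuted transitively by its symmetries. Put $\rho=\sin\delta$. Seen along its horizontal edge, a side face is the segment from $(\rho/2,c)$ to $(\rho\cos\tau,-c)$. This segment touches the circle of radius $c$ exactly if $\frac12\rho^2\cos\tau=c^2$. We get a continuous family of tight pairs with all radii in $[\arctan\sqrt2,\arctan2)$.

In both families the contacts do not change, and the required injection is evident. Hence all these pairs are admissible.

\subsection{Rhombic tilings from chains of circles}
\begin{lemma}\label{lem:rhombi}
Suppose that $S^2$ is tiled edge-to-edge by convex rhombi of side $\delta<\pi/2$, and that the vertices are split into sets $R,B$ so that each edge joins $R$ to $B$. Then $(R,B)$ is a tight pair whose contacts are the edges.
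\end{lemma}

\begin{proof}
Cut each rhombus along the diagonal that joins two points of $R$. On the cone over a resulting triangle with vertices $r,\tilde r,b$, put $h(x)=\ip xb$. A rhombus is symmetric in its diagonal, so on the cone over a rhombus, $h$ is the maximum of its two linear pieces. Thus $h$ is a piecewise linear function on $\R^3$ that is convex across every wall, and strictly so across the diagonals. It follows that $h=\max_{b}\ip{\cdot}{b}$, and that $b$ attains the maximum only over the triangles at $b$. If $x=\lambda r+\tilde\lambda\tilde r+\lambda_0b$ is a unit vector in such a triangle, then
$$
h(x)=(\lambda+\tilde\lambda)\cos\delta+\lambda_0\geq\cos\delta,
$$
with equality only at $r$ and $\tilde r$. Hence $R=\{x~|~d(x,B)\geq\delta\}$, and the contacts are the edges. The same argument applies with $R$ and $B$ interchanged.
\end{proof}

Consider a circle $\mathcal C\subset S^2$ of radius $\rho\in[\delta,\pi-\delta]$, and use polar coordinates $(x,\phi)$ around its center. A point $(x,\phi)$ with $|x-\rho|<\delta$ has distance $\delta$ from exactly two points of $\mathcal C$. They have longitudes $\phi\pm\psi$, where
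\begin{equation}\label{eq:cos}
\cos\delta=\cos x\cos\rho+\sin x\sin\rho\cos\psi .
\end{equation}
Here $0<\psi<\pi/2$, because $|\cos\rho|\leq\cos\delta$. We call these points the {\bf forward} and {\bf backward neighbor} of $(x,\phi)$ on $\mathcal C$. If $\delta<\rho<\pi-\delta$, then \eqref{eq:cos} is a quadratic equation for $\tan(x/2)$, and its two solutions $x,\bar x$ satisfy
\begin{equation}\label{eq:inv}
\tan\frac x2\,\tan\frac{\bar x}2=\tan\frac{\rho-\delta}2\,\tan\frac{\rho+\delta}2 .
\end{equation}
This relation does not involve $\psi$. In stereographic coordinates, the map $I_{\mathcal C}:(x,\phi)\mapsto(\bar x,\phi)$ is an inversion, so it takes circles to circles. It preserves the annulus $|x-\rho|<\delta$, and a point of the annulus has the same neighbors on $\mathcal C$ as its image. We use this to propagate a zigzag between two circles, as in \cite{BHH}, to a tiling of the sphere.

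\begin{lemma}\label{lem:chain}
Let $L\geq3$ and $\omega=\pi/L$. If $\omega<\delta<\pi/2$ and
\begin{equation}\label{eq:range}
\tan\delta\,\tan(\delta/4)<\tan\omega\,\tan(\omega/2),
\end{equation}
then there is an admissible tight pair of radius $\delta$ on $S^2$.
\end{lemma}

\begin{proof}
Fix a great circle $E$, parametrized by arc length. An interval $[e^-,e^+]$ of length less than $2\pi$ determines the circle of radius $(e^+-e^-)/2$ centered at the point $(e^++e^-)/2$ of $E$. We measure longitudes from the positive direction of $E$. A {\bf chain} is a sequence of such circles $\mathcal C_1,\ldots,\mathcal C_{L-1}$, with intervals $[e_j^-,e_j^+]$ and radii $\rho_j$, such that
\begin{enumerate}
\item[(a)] $e_1^\pm=\pm\delta$ and $\rho_{L-1}=\pi-\delta$;
\item[(b)] $\mathcal C_{j+1}=I_{\mathcal C_j}(\mathcal C_{j-1})$ for $2\leq j\leq L-2$;
\item[(c)] the left gaps $e_j^--e_{j+1}^-$ and the right gaps $e_{j+1}^+-e_j^+$ lie in $(0,\delta)$.
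\end{enumerate}

\medskip\noindent{\bf Step 1: a degenerate chain.}
For $\tilde\omega$ near $\omega$, define $\rho_j\in(0,\pi)$ and $e_j^\pm$ by
\begin{equation}\label{eq:deg}
y_j:=\tan\delta\cot\rho_j=\tan\tilde\omega\cot(j\tilde\omega),\qquad e_j^+=j\delta,\qquad e_j^-=j\delta-2\rho_j .
\end{equation}
We check (b). The points $e_{j\pm1}^+$ have distance $\rho_j\pm\delta$ from the center of $\mathcal C_j$, so they satisfy \eqref{eq:inv}. The points $e_{j\pm1}^-$ have distance $2\rho_{j\pm1}-\rho_j\mp\delta$ from this center. After clearing denominators, \eqref{eq:inv} for these points becomes
$$
\cot\rho_{j+1}\sin(\rho_j+\delta)+\cot\rho_{j-1}\sin(\rho_j-\delta)=2\cos\rho_j\cos\delta ,
$$
that is, $y_{j+1}(1+y_j)+y_{j-1}(1-y_j)=2y_j$. This holds because the addition formula for the cotangent gives $y_{j\pm1}(1\pm y_j)=y_j\mp\tan^2\tilde\omega$.

Now let $\tilde\omega=\omega$. Then (a) holds, and all right gaps equal $\delta$. The left gaps are $2(\rho_{j+1}-\rho_j)-\delta$. Put $K=\tan\delta/\tan\omega>1$. Then $\rho_{j+1}-\rho_j$ is the integral of the function
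$$
\frac{K}{1+(K^2-1)\sin^2\phi}
$$
over $[j\omega,(j+1)\omega]$. This function is symmetric about $\pi/2$ and strictly decreasing on $[0,\pi/2]$. Its integral over $[0,\omega]$ is $\delta$, and its integral over the interval of length $\omega$ centered at $\pi/2$ is $2\arctan(K^{-1}\tan(\omega/2))$. The latter exceeds $\delta/2$ by \eqref{eq:range}. Hence $\delta/2<\rho_{j+1}-\rho_j<\delta$ for $1\leq j\leq L-2$, and the left gaps lie in $(0,\delta)$.

\medskip\noindent{\bf Step 2: nearby chains.}
Let $(\tilde\delta,\xi,\tilde\omega)$ be near $(\delta,0,\omega)$, and use $\tilde\delta$ in place of $\delta$. Define $\mathcal C_1$ and $\mathcal C_2$ by \eqref{eq:deg}, shift the interval of $\mathcal C_2$ by $-\xi$, and define the other circles by (b). The result depends smoothly on the parameters, and is given by \eqref{eq:deg} if $\xi=0$. At $(\delta,0,\omega)$ we have
$$
\frac{\partial y_{L-1}}{\partial\tilde\omega}=-\frac{L}{\sin\omega\cos\omega}\neq0 .
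$$
By the implicit function theorem, we can choose $\tilde\omega$ as a smooth function of $(\tilde\delta,\xi)$ so that (a) holds. For small $\xi>0$, the first right gap is less than $\tilde\delta$. So are the other right gaps, because each $I_{\mathcal C_j}$ preserves its annulus. The remaining inequalities in (c) hold by continuity. We thus have a continuous family of chains, defined for $\tilde\delta$ near $\delta$ and $0<\xi\leq\xi_0$.

\medskip\noindent{\bf Step 3: a closed zigzag.}
In a chain, the distance from the center of $\mathcal C_j$ to the points of $\mathcal C_{j\pm1}$ takes its extreme values on $E$. By (c), every point of $\mathcal C_{j\pm1}$ therefore has two neighbors on $\mathcal C_j$. Furthermore, if $z'\in\mathcal C_{j+1}$ is the forward neighbor of $z\in\mathcal C_j$, then $z$ is the backward neighbor of $z'$. By continuity, it suffices to check this for $z=e_j^+$, where it holds because $z'$ has longitude in $(0,\pi)$ around both centers. By symmetry, the same is true with forward and backward interchanged.

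Start at $z_{1,1}=e_1^+$, and pass to forward neighbors alternately on $\mathcal C_2$ and $\mathcal C_1$. This gives points $z_{1,1},z_{2,2},z_{1,3},z_{2,4},\ldots$ Each double step advances the longitude on $\mathcal C_1$ by an angle in $(0,\pi)$. Let $\Theta_p(\tilde\delta,\xi)$ be the total advance after $p$ double steps. It is a continuous function. By compactness of $\mathcal C_1$, we can fix $p$ with $\Theta_p(\delta,\xi_0)>2\pi$. As $\xi\to0$, the first right gap tends to $\delta$. By \eqref{eq:cos}, each of the first $2p$ angles $\psi$ then tends to $0$. Hence $\Theta_p(\delta,\xi_1)<2\pi$ for some $\xi_1\in(0,\xi_0)$. For every $\tilde\delta$ near $\delta$, we therefore find $\xi\in[\xi_1,\xi_0]$ with $\Theta_p(\tilde\delta,\xi)=2\pi$. For these parameters $p\geq3$, and the zigzag closes up, so that its second index lies in $\Z/2p$.

\medskip\noindent{\bf Step 4: the tiling.}
Put $z_{j+1,i}=I_{\mathcal C_j}(z_{j-1,i})$ for $2\leq j\leq L-2$. Let all $z_{0,i}$ be the center of $\mathcal C_1$, and let all $z_{L,i}$ be the antipode of the center of $\mathcal C_{L-1}$. Throughout, the two indices have the same parity. By induction, a point $z_{j\pm1,i}$ that is not a pole has the backward neighbor $z_{j,i-1}$ and the forward neighbor $z_{j,i+1}$ on $\mathcal C_j$. For $1\leq j\leq L-1$, the points
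$$
z_{j-1,i},\quad z_{j,i-1},\quad z_{j+1,i},\quad z_{j,i+1}
$$
are therefore the vertices of a rhombus of side $\tilde\delta$. Its diagonal from $z_{j-1,i}$ to $z_{j+1,i}$ runs outward along a meridian of $\mathcal C_j$, and has the backward and the forward neighbor on its two sides. Hence all these rhombi are convex and have the same orientation.

Gluing the rhombi according to the indices gives a sphere, with a map to $S^2$ that is a branched covering with branching at most at the vertices. At a vertex that is not a pole, at most four angles meet, each less than $\pi$, so their sum is $2\pi$. At the pole $z_{0,i}$, the sum is $\Theta_p=2\pi$. A connected covering of $S^2$ that is branched over at most one point is a homeomorphism. We thus have a tiling, and Lemma~\ref{lem:rhombi} gives a tight pair of radius $\tilde\delta$. It satisfies $(*)$, with the paths $(z_{j,j+2a})_j$ for $a\in\Z/p$.

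Finally, let $\tilde\delta$ decrease to $\delta$ along a sequence for which $\xi$ converges in $[\xi_1,\xi_0]$. The limit is one of the pairs just constructed, with radius $\delta$ and the same contacts. It is therefore admissible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist} for $m=2$]
For $L=3$, Lemma~\ref{lem:chain} covers the radii in $(\pi/3,2\pi/5)$. For $L\geq4$ it covers $(\omega,5\omega/4]$. Indeed, $\tan(5\omega/4)/\tan\omega$ increases with $\omega$, so on this interval
$$
\tan\delta\leq\tan(5\pi/16)\tan\omega<\tfrac32\tan\omega,\qquad \tan(\delta/4)\leq\tfrac58\tan(\omega/2),
$$
which gives \eqref{eq:range}. The intervals for $L\geq4$ together cover $(0,5\pi/16]$. The remaining radii lie in
$$
[5\pi/16,\pi/3]\subset[\arctan\sqrt2,\arctan2)\quad\text{or}\quad[2\pi/5,\pi/2)\subset[\arccos\tfrac13,\pi/2),
$$
and are covered by Section~\ref{sec:poly}.
\end{proof}

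\subsection{Raising the dimension}
We use a two-colored version of the stacks of Lovász \cite{Lov}.

\begin{proof}[Proof of Proposition~\ref{prop:exist} for $m\geq3$]
We argue by induction on $m$. Choose an even $L\geq4$ with $L\delta>\pi$. For $0\leq\lambda<1$ put
$$
\mathcal F(\theta,\lambda)=\int_0^\theta(1-\lambda^2\sin^2\phi)^{-1/2}\,d\phi .
$$
The quotient $\mathcal F(\delta,\lambda)/\mathcal F(\pi,\lambda)$ increases strictly with $\delta$. As a function of $\lambda$, it decreases strictly from $\delta/\pi$ to $0$, because the ratio of the integrand for a larger $\lambda$ to that for a smaller one increases on $[0,\pi/2]$. Hence the quotient equals $1/L$ for a unique $\lambda\in(0,1)$. Define $\psi\in(0,\delta)$ by $\sin\psi=\lambda\sin\delta$. Both $\lambda$ and $\psi$ are continuous and strictly increasing functions of $\delta$.

Define $0=\theta_0<\theta_1<\cdots<\theta_L=\pi$ by $\mathcal F(\theta_j,\lambda)=j\mathcal F(\delta,\lambda)$. The addition theorem for elliptic integrals \cite[Chapter XXII]{WW} says that the function
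$$
h_j(\theta):=\cos\theta\cos\theta_j+\sin\theta\sin\theta_j\cos\psi
$$
takes the value $\cos\delta$ at $\theta_{j\pm1}$. It is a sinusoid with $h_j(\theta_j)\geq\cos\psi>\cos\delta$. On $[0,\pi]$, it is therefore greater than $\cos\delta$ between $\theta_{j-1}$ and $\theta_{j+1}$, and smaller than $\cos\delta$ outside the closed interval between them. The same holds, one-sidedly, for $j=0$ and $j=L$.

Let $(R,B)$ be an admissible tight pair of radius $\psi$ on $S^{m-1}$. Write the points of $S^m$ in polar coordinates $(\theta,u)\in[0,\pi]\times S^{m-1}$. Let layer $j$ be $\{\theta_j\}\times R$ for even $j$, and $\{\theta_j\}\times B$ for odd $j$. The layers $0$ and $L$ are then poles. Every $u$ has $d(u,B)\leq\psi$, with equality exactly for $u\in R$. Thus the largest inner product of $(\theta,u)$ with a point of an odd layer $j$ is at least $h_j(\theta)$, with equality exactly if $u\in R$ or $(\theta,u)$ is a pole. It follows that the points at distance at least $\delta$ from all odd layers are precisely the points of the even layers. The same reasoning applies with the parities interchanged, since $L\geq4$ ensures that each odd layer is adjacent to a layer that is not a pole.

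We thus have a tight pair of radius $\delta$. Its contacts join adjacent layers, and they either contain a pole or lie over a contact of $(R,B)$. Condition $(*)$ holds, with the paths that alternate between $\iota(r)$ and $r$ for $r\in R$, where $\iota$ is the injection of $(R,B)$. Finally, take configurations that converge to $(R,B)$ with common contact distance $\tilde\psi>\psi$. The same construction turns them into configurations that converge to the new pair, with common contact distance $\tilde\delta>\delta$.
\end{proof}

\section{Vietoris-Rips complexes on a sphere}
For Theorem~\ref{thm:rips}, it suffices by Corollary~\ref{cor:sphere} to find one Rips frame on $S^m$ that is a limit of copies at smaller scales.

\subsection{Nine points on $S^2$}
Let $e_1,e_2,e_3$ be the standard basis of $\R^3$. Take four points $w_i$, $i\in\Z/4$, at distance $\delta$ from $e_3$. Let the longitudes of $w_i$ and $w_{i+1}$ differ by $2\psi_i$, where $\psi_1=\psi_2=\pi/4+\tau$ and $\psi_3=\psi_4=\pi/4-\tau$. Let $z_i$ be the reflection of $e_3$ in the great circle through $w_i$ and $w_{i+1}$. Its distance $\theta_i$ from $e_3$ satisfies $\tan(\theta_i/2)=\tan\delta\cos\psi_i$. In the configuration formed by $e_3$, the $z_i$ and the $-w_i$, the twelve pairs
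$$
(e_3,-w_i),\qquad(z_i,-w_i),\qquad(z_i,-w_{i+1})
$$
have distance $\pi-\delta$. With $T=\tan\delta$ and $y=\cos2\tau$, we compute
$$
\ip{z_1}{z_3}=\ip{z_2}{z_4}=\frac{1-T^2-2T^2y^2+T^4y^2/4}{1+T^2+T^4y^2/4}.
$$
Put $c=\cos\delta$. These two pairs also have distance $\pi-\delta$ if and only if
$$
\cos^22\tau=1+\frac{c^4+16c^3-14c^2+1}{(1-c)(c^3+9c^2-c-1)} .
$$
The numerator has a root $c_0=0.7226\ldots$, and the fraction is negative just below $c_0$. Hence the configuration $Y$ with $c=c_0$ and $\tau=0$ is a limit of configurations in which the fourteen pairs have a common distance smaller than $\arccos(-c_0)=2.378\ldots$

From now on, let $c=c_0$. After a rotation about $e_3$, we have
$$
Y=\{e_3,\ (\pm a,\pm a,h),\ (\pm s,0,-c),\ (0,\pm s,-c)\},
$$
where $s=\sin\delta\approx0.6912$, $h=\sin(\delta/2)\approx0.3724$ and $a=\sqrt{(1-h^2)/2}\approx0.6563$. All inner products in $Y$ are at least $-c$, with equality only for the fourteen pairs. The polyhedron $P=\{x\in\R^3~|~\ip xy\geq-c\text{ for all }y\in Y\}$ is given by
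$$
x_3\geq-c,\qquad a(|x_1|+|x_2|)\leq c+hx_3,\qquad s\max(|x_1|,|x_2|)\leq c(1-x_3).
$$
Each horizontal slice is the intersection of two concentric squares. From this we read off that the vertices of $P$ are the points of $Y$, the point $v\approx(1.0817,0,-0.0345)$, and the images of $v$ under quarter turns about $e_3$. The three edges at $v$ lead to $(s,0,-c)$ and $(a,\pm a,h)$. They cross the plane $x_1=0.95$ at approximately $(0.95,0,-0.267)$ and $(0.95,\pm0.203,0.091)$, which lie in the open unit ball.

Put $P_i^\pm=P\cap\{\pm x_i\geq0.95\}$ for $i=1,2$, and $g(x,x')=(\ip x{x'}+c)/(1+c)$. By convexity, the above gives the following.
\begin{itemize}
\item A point $x\in P$ with $|x|\geq1$ lies in $Y$ or in one of the four tetrahedra $P_i^\pm$.
\item Every $x\in P$ has $g(x,x)\leq g(v,v)<1.1$.
\item If $x\in P_i^+$ and $x'\in P_i^-$, then $\ip x{x'}\leq-0.95^2+0.27^2$, so $g(x,x')<-0.06$.
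\end{itemize}

\subsection{A frame in every dimension}
\begin{proof}[Proof of Theorem~\ref{thm:rips}]
Put $c_+=c/(1+c)$, and define $g$ on $\R^4$ with $c_+$ in place of $c$. The affine map $x\mapsto(\sqrt{1-c_+^2}\,x,-c_+)$ preserves $g$. The point $n_1=(0,0,0,1)$ has $g(n_1,n_1)=1$, and $g(n_1,\cdot)$ vanishes on the image of the map. Applying this construction $m-2$ times, we get a constant $c_m=c/(1+(m-2)c)$, an affine map $\Phi:\R^3\to\R^{m+1}$ and points $n_1,\ldots,n_{m-2}$ with
$$
g(\Phi x,\Phi x')=g(x,x'),\qquad g(\Phi x,n_j)=0,\qquad g(n_j,n_l)=\delta_{jl}.
$$
Put $t_0=\arccos(-c_m)$ and $Y_m=\Phi(Y)\cup\{n_1,\ldots,n_{m-2}\}$. The unit sphere is given by $g(x,x)=1$, and two of its points have distance at most $t_0$ exactly if $g\geq0$ on them. Applying the same construction to the configurations with $c<c_0$ shows that $Y_m$ is a limit of copies at smaller scales. It remains to make $Y_m$ into a Rips frame.

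The inequalities $g(\cdot,y)\geq0$, $y\in Y_m$, define the convex hull of $\Phi(P)$ and the $n_j$. Hence a point of $N_{t_0}(Y_m)$ has the form
$$
x=(1-\lambda)\Phi(u)+\sum_j\lambda_jn_j,\qquad u\in P,\quad\lambda_j\geq0,\quad\lambda=\sum_j\lambda_j\leq1,
$$
and satisfies $1=g(x,x)\leq(1-\lambda)^2g(u,u)+\lambda^2$. If $\lambda=1$, then $x$ is one of the $n_j$. Otherwise $g(u,u)\geq(1+\lambda)/(1-\lambda)$, which gives $|u|\geq1$ and $\lambda<0.05$. Then either $x\in\Phi(Y)$, or $x$ lies in one of the compact sets $K_i^\pm\subset S^m$ defined by $u\in P_i^\pm$ and $\lambda\leq0.05$. These sets are disjoint from $Y_m$, so $Y_m$ holds itself by Lemma~\ref{lem:isolated}. For $x\in K_i^+$ and $x'\in K_i^-$, we have
$$
g(x,x')\leq-0.06\cdot0.95^2+0.05^2<0 .
$$
We can therefore take $J=2$ and let $W_i^\pm$ be small neighborhoods of $K_i^\pm$.

The points $\pm e_1,\pm e_2$ are interior points of $P$, because $s<c$, and $g(\pm e_1,\pm e_2)>0$. We take for $q_i^\pm$ a point $x\in S^m$ of the above form with $u$ close to $\pm e_i$ and all $\lambda_j$ small and positive. These points satisfy the remaining condition for a Rips frame. For $m=2$, the degree is $k=14+2-1=15$.
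\end{proof}

\section{Other manifolds}
A {\bf stress} of a frame is a linear relation between the differentials of its contact distances, viewed as functions of all its points. We call the frame {\bf regular} if it has no non-zero stress. In that case the contact distances define a submersion. The nearby copies at nearby scales then form a smooth family of manifolds of dimension
$$
D=m\cdot\#\{\text{points}\}-\#\{\text{contacts}\}.
$$
For a Čech frame, these manifolds are immersed by the positions of the sites, since $R$ holds $B$. So if $D>0$, the first part of Proposition~\ref{prop:growth} applies to a regular frame for all $t$ near $t_0$.

Frames are stable in the following sense. Change the metric slightly in the $C^2$-topology, and move the points slightly so that the contact distances remain equal to each other. Near a pair of points that are not cut points, the distance function changes only slightly in the $C^1$-topology. The proof of Lemma~\ref{lem:confine} therefore still applies, and letting $s\to0$ in it shows that we again have a frame. By the implicit function theorem, regular frames thus persist under $C^2$-small changes of the metric.

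\begin{proof}[Proof of Theorem~\ref{thm:open}]
Let $Y$ be the vertex set of a regular simplex inscribed in the round sphere $(S^m,g_0)$, and let $t_0=\arccos(-1/(m+1))$. Then $N_{t_0}(Y)=Y$. Hence $Y$ is a Rips frame with $J=0$, and $(Y,Y)$ is a Čech frame. At each vertex, the $m+1$ contact directions satisfy a unique linear relation up to scaling, and its coefficients are positive. This remains true for nearby metrics and simplices. Both graphs of contacts are connected, so all coefficients of a non-zero stress are non-zero and have the same sign.

It follows that the map which sends a simplex to its $e$ edge lengths is transverse to the diagonal in $\R^e$. For $g_0$, the preimage of the diagonal has dimension $m(m+2)-e+1=m(m+1)/2$ near $Y$, so the $SO(m+1)$-orbit of $Y$ is open in it. For $g$ near $g_0$, this orbit persists as a compact connected manifold $\Sigma_g$ of equilateral simplices. Let $\tau:\Sigma_g\to\R$ be the edge length.

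Take $g=(1+\varsigma f)^2g_0$, where $f\geq0$ is a non-zero function supported in a small ball. The sum of the edge lengths is critical at a regular simplex. The derivative of $\tau$ at $\varsigma=0$ is therefore the mean of the integrals of $f$ over the edges. This mean is zero for some regular simplices and positive for others. For small $\varsigma>0$, the function $\tau$ is thus not constant, and we pick $Y\in\Sigma_g$ with $d\tau\neq0$. Here the map of edge lengths is a submersion, so $Y$ is a regular Rips frame. The Čech frame $(Y,Y)$ is regular too, since symmetrizing a non-zero stress of it would give a non-zero stress of $Y$.

Now let $M$ be any closed connected $m$-manifold. Choose a small open ball $U\subset S^m$ whose closure misses the edges of $Y$. There is a smooth map $\Pi:M\to S^m$ that takes a closed ball $V\subset M$ diffeomorphically onto $S^m\setminus U$, and takes $M\setminus V$ into $U$. Give $M$ the metric $\Pi^*g+\chi g_M$, where $g_M$ is any metric and $\chi\geq0$ is a smooth function that vanishes exactly on $V$. Then $\Pi$ does not increase distances, and is an isometry near the edges of $Y$. Hence both frames lift to regular frames on $M$, and they persist for all $C^2$-close metrics.

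For the Rips frame we have $D=m(m+2)-e=m\alpha$ and $k=e-1$. For the Čech frame we have $D=2m\alpha$, and each $G_b$ has $m+1$ elements, so $k=2e-2$. Proposition~\ref{prop:growth} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AA} M. Adamaszek and H. Adams, \emph{The Vietoris-Rips complexes of a circle}, Pacific J. Math. 290 (2017), 1--40.
\bibitem{AAR} M. Adamaszek, H. Adams and S. Reddy, \emph{On Vietoris-Rips complexes of ellipses}, J. Topol. Anal. 11 (2019), 661--690.
\bibitem{AJM} H. Adams, E. Jauhari and S. Mallick, \emph{Homotopy connectivity of Čech complexes of spheres}, arXiv:2502.00122.
\bibitem{BHH} W. L. Black, H. C. Howland and B. Howland, \emph{A theorem about zig-zags between two circles}, Amer. Math. Monthly 81 (1974), 754--757.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real algebraic geometry}, Springer, 1998.
\bibitem{CSO} F. Chazal, V. de Silva and S. Oudot, \emph{Persistence stability for geometric complexes}, Geom. Dedicata 173 (2014), 193--214.
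\bibitem{Kahle} M. Kahle, \emph{Topology of random clique complexes}, Discrete Math. 309 (2009), 1658--1671.
\bibitem{Katz} M. Katz, \emph{Diameter-extremal subsets of spheres}, Discrete Comput. Geom. 4 (1989), 117--137.
\bibitem{Lat} J. Latschev, \emph{Vietoris-Rips complexes of metric spaces near a closed Riemannian manifold}, Arch. Math. 77 (2001), 522--528.
\bibitem{Lim} U. Lim, \emph{Strange random topology of the circle}, arXiv:2305.16270.
\bibitem{Lov} L. Lovász, \emph{Self-dual polytopes and the chromatic number of distance graphs on the sphere}, Acta Sci. Math. (Szeged) 45 (1983), 317--323.
\bibitem{MW} F. Mémoli and Q. Wang, \emph{Critical diameters and Vietoris-Rips filtrations}, arXiv:2609.33009.
\bibitem{PvK} T. Paik and O. van Koert, \emph{Expectation of topological invariants}, arXiv:2211.12058.
\bibitem{Park} J. Park, \emph{Homotopy distributions for Vietoris-Rips complexes of random circle samples}, arXiv:2610.26366.
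\bibitem{WW} E. T. Whittaker and G. N. Watson, \emph{A course of modern analysis}, 4th ed., Cambridge University Press, 1927.
\end{thebibliography}

\end{document}
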